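# The Sharp Iteration Complexity of the Boosted Proximal Point Method in Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove matching upper and lower bounds for the boosted proximal point method of Cruz Neto, Lopes, Serra, Souza and Soubeyran. We consider $m$ convex objectives with Lipschitz gradients, proximal parameters in a fixed positive interval, boosting steps in $[0,1]$, and fixed bounds on the Lipschitz constant, the initial distance and the total initial gap. The worst case is taken over all dimensions, all such problems and all choices of a weak Pareto solution in the subproblems. For $2\le m\le N$, the best proximal residual and the best Pareto criticality measure in $N$ iterations both have worst-case order $\sqrt{m\ln(1+N/m)}/N$. We also find the exact leading constant as $N/m\to\infty$. Thus, for fixed $m$, the known rate $N^{-1/2}$ improves almost to the single-objective rate $N^{-1}$, but the latter fails already for two objectives.

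**Keywords:** Multiobjective programming, proximal point method, line search, iteration complexity, lower bound.

**2020 Mathematics Subject Classification:** 90C29, 90C25, 90C60, 65K05.

## 1. Introduction

Given $F=(F_1,\dots,F_m):\mathbb R^n\to\mathbb R^m$, we consider the multiobjective problem

$$\min_{x\in\mathbb R^n}F(x). \tag{1}$$

Bonnel, Iusem and Svaiter [3] carried the proximal point method over to this setting. Their next iterate is any weak Pareto solution of a regularized problem in which no objective may increase. Cruz Neto et al. [5] proposed a boosted version for differences of convex functions. Following Aragón Artacho et al. [2], they add a line search along the proximal displacement $d^k$. For convex objectives with Lipschitz gradients, they obtain

$$\min_{k<N}\|d^k\|=O(N^{-1/2});$$

see [5, Theorem 5.4].

There are reasons to expect the rate $1/N$ instead. For one objective, this is the classical rate of the proximal residual; see Brézis and Lions [4], Güler [10] and, for the exact constant, Gu and Yang [9]. For several convex objectives, rates $1/N$ for scalar measures of the objective gap were proved by Fliege et al. [8] for steepest descent and by Tanabe et al. [14] for the proximal gradient method. However, a step of those methods decreases every objective by a multiple of its squared length. A weak Pareto solution of the proximal subproblem need not do so, and the objectives it favors may change at each iteration.

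As for lower bounds, Sampaio [13] obtained order $1/N$ for the Pareto criticality measure of a class of first-order methods, by embedding scalar instances. The worst case of the scalar boosted DC algorithm was studied by Abbaszadehpeivasti et al. [1].

The purpose of this paper is to determine how far [5, Theorem 5.4] can be improved. Let $\lambda_k\in[a,b]$, $a>0$, be the proximal parameters and $t_k\in[0,1]$ the boosting steps. Fix a Lipschitz constant for the gradients. Fix also bounds $R$ and $\Delta$ on the distance and the total objective gap between $x^0$ and a point that dominates the iterates. We show that, for $2\le m\le N$, the worst value of $\min_{k<N}\lambda_k\|d^k\|$ has order

$$\frac{\sqrt{m\ln(1+N/m)}}{N}. \tag{2}$$

As $N/m\to\infty$, it equals

$$(1+o(1))\,\frac{R}{T_N}\sqrt{\frac{m-1}{2}\,\ln\frac Nm},\qquad T_N:=\sum_{k<N}\frac{1+t_k}{\lambda_k}. \tag{3}$$

The same statements hold for the distance from the origin to the convex hull of the gradients. The choice $t_k=0$ is allowed, so the results also cover the unboosted method.

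The worst case includes the choice of the weak Pareto solution, which [3] and [5] leave free. Our examples depend on $N$, and their dimension grows with $m$ and $\ln(N/m)$. They borrow two scalar ideas. Huber functions are standard worst cases since the work of Drori and Teboulle [7]. Separable functions with geometrically spaced scales were used by Gupta et al. [11] to produce gradient paths of length $\sqrt{\ln\kappa}$ for quadratics of condition number $\kappa$. Our main task is to make the method travel along $m-1$ such paths slowly, while it stays away from criticality.

The remaining sections are as follows. Section 2 recalls basic facts, and Section 3 presents the method and its one-step estimates. Section 4 proves the upper bounds. Section 5 constructs the examples and establishes (2) and (3). Section 6 interprets the results for the multiproduct firm.

## 2. Multiobjective optimization

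We write $y\preceq z$ if $y_i\le z_i$ for all $i$, and $y\prec z$ if all these inequalities are strict. The Euclidean norm is $\|\cdot\|$, a vector of ones is $\mathbf 1$, and $s_+:=\max\{s,0\}$. The unit simplex of $\mathbb R^m$ is $\Sigma_m$, and $JF$ is the Jacobian of $F$.

**Definition 2.1.** A point $y\in\Omega$ is a *weak Pareto solution* for $F$ on $\Omega$ if no $x\in\Omega$ satisfies $F(x)\prec F(y)$. The set of these points is denoted by $\operatorname{argmin}_w\{F(x):x\in\Omega\}$. The *criticality measure* is

$$\omega(x):=\min_{u\in\Sigma_m}\|JF(x)^\top u\|,$$

and $x$ is *Pareto critical* if $\omega(x)=0$.

By the Cauchy–Schwarz inequality, for $\nu>0$ and $V\in\mathbb R^n$,

$$JF(x)V\succeq\nu\mathbf 1\quad\Longrightarrow\quad\omega(x)\ge\nu/\|V\|. \tag{4}$$

**Proposition 2.2.** *If each $F_i$ is convex and differentiable, then a point is Pareto critical if and only if it is a weak Pareto solution of* (1).

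*Proof.* See [5, Proposition 2.4]. □

**Theorem 2.3.** *Let $P,S:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and let $y\in\operatorname{argmin}_w\{P(x):S(x)\preceq0\}$. Then there are $u,v\in\mathbb R^m_+$, not both zero, such that*

$$JP(y)^\top u+JS(y)^\top v=0\qquad\text{and}\qquad v_iS_i(y)=0\ \text{ for all } i.$$

*Proof.* See Minami [12, Theorem 3.1] or [5, Theorem 2.6]. □

## 3. Boosted proximal point method

From now on, each $F_i$ is convex and has an $L$-Lipschitz gradient. We fix the *data*

$$L,R,\Delta>0,\qquad 0<a\le b,\qquad\beta\in(0,1).$$

A *schedule* is a sequence of pairs $(\lambda_k,t_k)\in[a,b]\times[0,1]$. In the convex case, the method of [5] reads as follows.

**Algorithm 1**

1. Choose $x^0\in\mathbb R^n$ and set $k:=0$.
2. Stop if $x^k$ is Pareto critical.
3. With $\Omega_k:=\{x:F(x)\preceq F(x^k)\}$, choose
$$y^k\in\operatorname{argmin}_w\Big\{F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\mathbf 1:\ x\in\Omega_k\Big\}. \tag{5}$$
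4. Set $d^k:=y^k-x^k$ and $x^{k+1}:=y^k+t_kd^k$, where $t_k$ must satisfy
$$F(x^{k+1})\preceq F(y^k)+\beta t_kJF(x^k)d^k. \tag{6}$$
5. Increase $k$ by one and go to Step 2.

**Remark 3.1.** The range $t_k\in[0,1]$ contains the constant step $t_{\min}$ of [5, Section 5] and every step obtained by backtracking from $1$. Convexity gives $JF(x^k)d^k\preceq F(y^k)-F(x^k)\preceq0$. Hence (6) implies

$$F(y^k)-F(x^{k+1})\succeq\beta t_k\big(F(x^k)-F(y^k)\big)\succeq0. \tag{7}$$

We use the notation

$$r_k:=\lambda_k\|d^k\|,\qquad h_k:=\frac{1+t_k}{\lambda_k},\qquad T_N:=\sum_{k<N}h_k.$$

Thus $\|x^{k+1}-x^k\|=h_kr_k$ and $N/b\le T_N\le2N/a$. The *duration* of a set of iterations is the sum of its numbers $h_k$.

**Definition 3.2.** A run $x^0,y^0,x^1,\dots,x^N$ of Algorithm 1 is *admissible* if $x^N$ is not Pareto critical and some point $\bar x$ satisfies

$$F(\bar x)\preceq F(x^N),\qquad\|x^0-\bar x\|\le R,\qquad\|F(x^0)-F(\bar x)\|_1\le\Delta.$$

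For a given schedule, we set

$$\mathcal R_{N,m}:=\sup\ \min_{k<N}r_k,\qquad \mathcal C_{N,m}:=\sup\ \min\{\omega(x^0),\omega(y^0),\omega(x^1),\dots,\omega(x^N)\}.$$

The suprema range over all $n$, all $F$ as above and all admissible runs with that schedule.

The condition $F(\bar x)\preceq F(x^N)$ holds for every point of the set $U$ used in [5]. We write $\Phi(x):=F(x)-F(\bar x)$. By (7), each $\Phi_i$ is nonnegative and nonincreasing along an admissible run.

**Proposition 3.3.** *Consider an admissible run, and put $p_i^k:=(-\langle\nabla F_i(y^k),d^k\rangle)_+$. There are $u^k\in\Sigma_m$ such that, with $\Gamma_k:=\langle u^k,\Phi(y^k)\rangle$:*

(a) $\omega(y^k)\le r_k$, *and consequently* $\mathcal C_{N,m}\le\mathcal R_{N,m}$;

(b) $\lambda_k\|d^k\|^2\le\langle u^k,p^k\rangle$ *and* $p^k\preceq F(x^k)-F(y^k)$;

(c) $\sum_{k<N}h_k\Gamma_k\le R^2/2$ *and* $\sum_{k<N}(1+t_k)\|d^k\|^2\le R^2/\beta$.

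*Proof.* By Proposition 2.2, some $x$ satisfies $F(x)\prec F(x^N)\preceq F(y^k)$. So $y^k$ is not critical. Apply Theorem 2.3 to (5). The first multiplier cannot vanish, since $y^k$ would then be critical. After normalization, we obtain $u^k\in\Sigma_m$ and $v^k\succeq0$ with

$$JF(y^k)^\top(u^k+v^k)=-\lambda_kd^k,\qquad v_i^k\big(F_i(x^k)-F_i(y^k)\big)=0. \tag{8}$$

Since $\|u^k+v^k\|_1\ge1$, item (a) follows.

Convexity gives $-\langle\nabla F_i(y^k),d^k\rangle\le F_i(x^k)-F_i(y^k)$. The right side is nonnegative, and it vanishes when $v_i^k>0$. Taking the inner product of (8) with $-d^k$ proves (b).

By (8) and convexity,

$$\lambda_k\langle-d^k,y^k-\bar x\rangle\ge\langle u^k+v^k,\Phi(y^k)\rangle\ge\Gamma_k.$$

Expanding both squares around $y^k$, we get

$$\|x^k-\bar x\|^2-\|x^{k+1}-\bar x\|^2\ge2h_k\Gamma_k+(1-t_k^2)\|d^k\|^2. \tag{9}$$

Summation gives the first bound in (c). By (7) and (b),

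$$\Gamma_k\ge\langle u^k,F(y^k)-F(x^{k+1})\rangle\ge\beta t_k\lambda_k\|d^k\|^2.$$

So the right side of (9) is at least $(1+t_k)(2\beta t_k+1-t_k)\|d^k\|^2\ge\beta(1+t_k)\|d^k\|^2$. This gives the second bound. □

## 4. Iteration-complexity analysis: upper bounds

Since $u^k$ changes with $k$, the weighted decreases in Proposition 3.3(b) do not telescope. We compare them with the decrease of the logarithms of the individual gaps.

**Theorem 4.1.** *Every admissible run satisfies*

$$T_N\min_{k<N}r_k\ \le\ \sum_{k<N}\|x^{k+1}-x^k\|\ \le\ R\sqrt{\Big(3+\frac2\beta\Big)\,m\ln\Big(1+\frac{T_N\Delta}{mR^2}\Big)}.$$

*Proof.* The first inequality follows from $\|x^{k+1}-x^k\|=h_kr_k$. For the second, put

$$\zeta:=\frac{R^2}{T_N},\qquad\delta_k:=\lambda_k\|d^k\|^2,\qquad s_k:=\sum_{i=1}^m\ln\frac{\Phi_i(x^k)+\zeta}{\Phi_i(y^k)+\zeta}.$$

Monotonicity of the gaps and concavity of the logarithm yield

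$$\sum_{k<N}s_k\le\sum_{i=1}^m\ln\Big(1+\frac{\Phi_i(x^0)}\zeta\Big)\le m\ln\Big(1+\frac{\Delta}{m\zeta}\Big). \tag{10}$$

Each term of $s_k$ is nonnegative, so $\Phi_i(x^k)+\zeta\le e^{s_k}(\Phi_i(y^k)+\zeta)$ for every $i$. Average with the weights $u^k$ and use Proposition 3.3(b) to obtain

$$\Gamma_k+\zeta+\delta_k\le e^{s_k}(\Gamma_k+\zeta).$$

Since $1-e^{-s}\le s$, it follows that $\delta_k\le s_k(\Gamma_k+\zeta+\delta_k)$. Therefore

$$\|x^{k+1}-x^k\|^2=(1+t_k)h_k\delta_k\le2s_k\,h_k(\Gamma_k+\zeta+\delta_k).$$

By Proposition 3.3(c), $\sum_kh_k(\Gamma_k+\zeta+\delta_k)\le(3/2+1/\beta)R^2$. The Cauchy–Schwarz inequality and (10) complete the proof. □

Using $\ln(1+s)\le s$ in Theorem 4.1 recovers the order $N^{-1/2}$ of [5]. The next result refines the constant and replaces $m$ by $m-1$. Here and below, $o(1)$ denotes a quantity that tends to zero as $N/m\to\infty$, at a speed depending only on the data.

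**Theorem 4.2.** *For $m\ge2$ and every schedule,*

$$\mathcal R_{N,m}\le(1+o(1))\,\frac R{T_N}\sqrt{\frac{m-1}2\ln\frac Nm}.$$

*Proof.* Consider an admissible run with $X:=N/m$ large. Put

$$\vartheta:=(\ln X)^{1/4}>1,\qquad\zeta:=\vartheta^2R^2/T_N.$$

At iteration $k$, call an index $i$ *large* if $\Phi_i(x^{k+1})>\zeta$, and *small* if $\Phi_i(x^k)\le\zeta$. Each index is neither large nor small at most once. Define

$$s_k:=\sum_{i\text{ large}}\ln\frac{\Phi_i(x^k)}{\Phi_i(x^{k+1})}.$$

Call $k$ *regular* if $\Gamma_k\le\zeta/\vartheta$, $s_k\le1/\vartheta$, and every index is large or small.

We first show that regular iterations take almost all the time. By Proposition 3.3(c), the iterations with $\Gamma_k>\zeta/\vartheta$ have duration at most $T_N/(2\vartheta)$. So there is a first iteration $k_0$ with $\Gamma_{k_0}\le\zeta/\vartheta$. Some index $i_0$ satisfies $\Phi_{i_0}(y^{k_0})\le\zeta$, and this index is never large from $k_0$ on. Hence, for large $X$,

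$$\sum_{k\ge k_0}s_k\le\sum_{i\ne i_0}\ln\Big(1+\frac{\Phi_i(x^0)}\zeta\Big)\le(m-1)\ln\Big(1+\frac{\Delta}{(m-1)\zeta}\Big)\le(m-1)\ln X. \tag{11}$$

The last step uses $\Delta/((m-1)\zeta)\le4\Delta X/(a\vartheta^2R^2)$. Thus at most $m+\vartheta m\ln X=o(N)$ of the iterations with $\Gamma_k\le\zeta/\vartheta$ fail to be regular. The regular iterations therefore have duration $(1-o(1))T_N$.

Now let $k$ be regular, and put $D_i:=F_i(x^k)-F_i(x^{k+1})$. We have

$$p_i^k\le D_i\qquad\text{and}\qquad(1+t_k)p_i^k\le D_i+\frac L2\|d^k\|^2.$$

The second inequality is trivial if $p_i^k=0$. Otherwise it follows from Proposition 3.3(b) and the descent lemma at $y^k$. Use the first inequality for small indices and the second for large ones. With $E_k:=2\sum_{i\text{ small}}D_i$, this gives

$$h_kr_k^2\le(1+t_k)\langle u^k,p^k\rangle\le E_k+\sum_{i\text{ large}}u_i^kD_i+\frac L2\|d^k\|^2\sum_{i\text{ large}}u_i^k.$$

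For a large index,

$$D_i\le(e^{s_k}-1)\Phi_i(x^{k+1})\le e^{1/\vartheta}s_k\Phi_i(y^k).$$

Moreover, $\sum_{i\text{ large}}u_i^k\le\Gamma_k/\zeta\le1/\vartheta$ and $\|d^k\|^2\le h_kr_k^2/a$. Consequently,

$$\Big(1-\frac L{2a\vartheta}\Big)h_kr_k^2\le E_k+e^{1/\vartheta}s_k\Gamma_k.$$

Multiply by $h_k$, take square roots and sum over the regular iterations. We have $\sum_kE_k\le2m\zeta$. Hence the Cauchy–Schwarz inequality, (11) and Proposition 3.3(c) give

$$(1-o(1))\,T_N\min_{k<N}r_k\le\vartheta R\sqrt{2m}+e^{1/(2\vartheta)}R\sqrt{\frac{m-1}2\ln X}.$$

The first term on the right is negligible compared with the second. □

## 5. Iteration-complexity analysis: lower bounds

In our example, each of the first $m-1$ objectives has its own block of variables, in which the proximal path is long. The last objective absorbs the unused weight, which lets these paths be traveled slowly. One further variable never moves and keeps the iterates away from criticality.

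Put $\ell_0:=\min\{L,(1-\beta)a,\Delta/R^2\}$. In Sections 5.1 and 5.2 we fix $m\ge2$, a schedule, an integer $J\ge32$, and numbers $q\in(1,2]$ and $T\ge T_N$ such that

$$\ell_0(q-1)T\ge128\,mJ^4q^J. \tag{12}$$

We set

$$B:=m-1,\quad\ell:=\frac{\ell_0}{J+5},\quad\rho:=\frac R{\sqrt{B(J+4)}},\quad\nu:=\frac{B(J-4)\rho}T,\quad Q:=\sqrt{\frac{q+1}{q-1}}.$$

### 5.1. One block of variables

A block is a vector $\xi\in\mathbb R^{J+3}$ with coordinates indexed by $j=-1,0,\dots,J+1$. Define the slopes

$$\alpha_j:=8\nu q^{J-j}\ \ (1\le j\le J),\qquad A:=\sum_{j=1}^J\alpha_j,\qquad\alpha_{-1}:=4A,\quad\alpha_0:=2A,\quad\alpha_{J+1}:=\nu.$$

Their sum is at most $8A$, and $\alpha_j\ge q\alpha_{j+1}$ for $-1\le j\le J$. We also have $8J\nu\le A\le8J\nu q^J$. Since $(J+5)(J-4)\le2J^2$, condition (12) implies

$$\ell\rho\ \ge\ \ell(q-1)\rho\ \ge\ 64J^2q^J\nu\ \ge\ 8JA. \tag{13}$$

Put $S_j:=\rho/\alpha_j$, $S_j':=S_j-1/\ell$ and $S_j'':=S_j-1/(2\ell)$. By (13),

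$$\ell S_{-1}\ge2J,\qquad\ell(S_{j+1}-S_j)\ge\ell(q-1)S_{-1}\ge2J. \tag{14}$$

Consider the convex functions

$$\psi_\alpha(s):=\int_0^s\min\{\alpha,\ell\tau_+\}\,d\tau,\qquad f(\xi):=\sum_{j=-1}^{J+1}\psi_{\alpha_j}(\xi_j).$$

They are nonnegative, vanish at the origin and have $\ell$-Lipschitz gradients.

A *move of weight* $w\in[0,1]$, with parameters $(\lambda,t)\in[a,b]\times[0,1]$, consists of two half-steps $\xi\to\eta\to\xi^+$:

$$\eta=\xi-\theta\nabla f(\eta),\qquad\xi^+=\eta-t\theta\nabla f(\eta),\qquad\theta:=w/\lambda. \tag{15}$$

The first equation defines the proximal point $\eta$ uniquely, and $\eta$ is continuous in $w$.

Each block carries a *clock* $\sigma$, which the two half-steps advance by $\theta$ and $t\theta$. Since $\ell\le(1-\beta)a/4$, a whole move advances the clock by at most $1/(2\ell)$. A point is *reachable* if it occurs in a sequence of moves that starts at $\rho\mathbf 1$ with clock $0$. This includes the intermediate points $\eta$.

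**Lemma 5.1.** *Let $\xi$ be reachable with clock $\sigma$, and let $g:=\nabla f(\xi)$. Then, for every $j$, we have $0<\xi_j\le\rho$, $\xi_j\ge\rho-\alpha_j\sigma$, and*

$$g_j=\alpha_j\ \text{ if }\sigma\le S_j',\qquad g_j\ge\frac{\alpha_j}2\ \text{ if }\sigma\le S_j'',\qquad\sum_{l<j}g_l\le\frac\nu2\ \text{ if }\sigma>S_j'.$$

*Proof.* Since $\ell\theta<1$, both half-steps preserve positivity. They decrease coordinate $j$ at a rate between $0$ and $\alpha_j$ per unit of clock. This gives the bounds on $\xi_j$. As $g_j=\min\{\alpha_j,\ell\xi_j\}$, it also gives the first two assertions on $g$.

For the third, we claim that

$$g_l\le\alpha_le^{-\ell(\sigma-S_l)/2}\qquad\text{whenever }\sigma\ge S_l.$$

Consider the first point of the sequence whose clock $\sigma_1$ exceeds $S_l'$. Then $\sigma_1\le S_l$. Its $l$-th coordinate is at most $\alpha_l/\ell$. Otherwise all half-steps so far would have used the slope $\alpha_l$, and this coordinate would equal $\rho-\alpha_l\sigma_1<\alpha_l/\ell$.

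From that point on, a half-step with clock increment $\tau$ multiplies the coordinate by $(1+\ell\tau)^{-1}$ or by $1-\ell\tau$. Both factors are at most $e^{-\ell\tau/2}$, because $\ell\tau\le1$. This proves the claim.

If $\sigma>S_j'$ and $l<j$, then $\ell(\sigma-S_l)\ge2J-1$ by (14). Since $J\ge32$, we obtain

$$\sum_{l<j}g_l\le8Ae^{1/2-J}\le64J\,2^Je^{1/2-J}\nu\le\nu/2.\qquad\square$$

Let $c\in\mathbb R^{J+3}$ have entries $c_{-1}=c_{J+1}=-1$ and $c_j=1$ for $0\le j\le J$. We write

$$\mu(g):=\langle c,g\rangle,\qquad\pi(\xi):=\langle c,\rho\mathbf 1-\xi\rangle.$$

**Lemma 5.2.** *With the notation of Lemma 5.1, the following properties hold.*

(a) *If $\sigma\le S_0''$, then $\mu(g)\le2\|g\|$ and $|\mu(g)|\le8A$. If $\sigma=0$, then $\mu(g)\le0$.*

(b) *If $S_0'<\sigma\le S_J''$, then $5\nu/2\le\mu(g)\le(Q+1)\|g\|$.*

(c) *If $S_J'<\sigma\le S_{J+1}''$, then $\mu(g)\le\|g\|$ and $|\mu(g)|\le10\nu$. If in addition $\sigma>S_{J+1}'$, then $\mu(g)\le0$.*

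(d) *If $\sigma\le S_0$, then $\pi(\xi)\le3\rho/2$. If $\sigma>S_J'$, then $\pi(\xi)\ge(J-5/2)\rho$.*

*Proof.* We use Lemma 5.1 and $0<g_j\le\alpha_j$ throughout.

(a) Here $g_0\ge A$, so $\mu(g)\le g_0+A\le2\|g\|$. Also $|\mu(g)|\le\sum_j\alpha_j\le8A$. At clock $0$ we have $\mu(g)=-A-\nu$.

(b) We have $g_{-1}\le\nu/2$, $g_J\ge4\nu$ and $g_{J+1}=\nu$, which gives the lower bound. Let $j\in\{0,\dots,J\}$ be the largest index with $S_j'<\sigma$. Then $g_l=\alpha_l$ for $l>j$, and $\sum_{l<j}g_l\le g_{J+1}$. Hence

$$\mu(g)\le g_j+\sum_{j<l\le J}\alpha_l.$$

The last sum is at most $Q\|g\|$, because for every integer $M\ge1$,

$$\frac{\big(\sum_{l=0}^{M-1}q^{-l}\big)^2}{\sum_{l=0}^{M-1}q^{-2l}}=\frac{q+1}{q-1}\cdot\frac{1-q^{-M}}{1+q^{-M}}\le Q^2.$$

(c) Now $\sum_{l<J}g_l\le\nu/2\le g_{J+1}$. So $\mu(g)\le g_J$ and $|\mu(g)|\le\nu/2+8\nu+\nu$. If $\sigma>S_{J+1}'$, then even $\sum_{l\le J}g_l\le\nu/2$, so $\mu(g)\le0$.

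(d) In the first case, $\pi(\xi)\le(\alpha_0+A)S_0=3\rho/2$. In the second, $g_l\le\nu/2<\alpha_l$ for $l<J$, so $\xi_l=g_l/\ell$. By (13), $\sum_{l<J}\xi_l\le\nu/(2\ell)\le\rho/2$. Thus the coordinates $0,\dots,J$ contribute at least $(J-1/2)\rho$ to $\pi(\xi)$. The other two contribute at least $-2\rho$. □

A block will pass through three phases:

- It is *opened* by moves of weight $\nu/(8A)$ until its clock exceeds $S_0'$.
- It then *drives*, with weights specified below, until its clock exceeds $S_J'$.
- It is finally *closed* by moves of weight $1/10$ until its clock exceeds $S_{J+1}'$.

These tests are made after whole moves, so the phases end at clocks at most $S_0''$, $S_J''$ and $S_{J+1}''$. By (14), each phase starts at a clock no larger than its threshold. Hence items (a), (b) and (c) of Lemma 5.2 apply throughout the respective phases, endpoints included.

### 5.2. The problem and the run

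The variable is $x=(\xi^1,\dots,\xi^B,z)$, with $B$ blocks and $z\in\mathbb R$. Define

$$F_m(x):=\psi_\nu(z+\nu/\ell),\qquad F_i(x):=f(\xi^i-zc)+F_m(x)\quad(1\le i\le B). \tag{16}$$

**Proposition 5.3.** *Under* (12), *problem* (16) *has an admissible run of $N$ iterations at all points of which $\omega\ge\nu/(Q+2)$. The point $\bar x$ can be taken to minimize all objectives simultaneously. In particular,*

$$\mathcal C_{N,m}\ge\frac RT\cdot\frac{\sqrt{m-1}\,(J-4)}{(Q+2)\sqrt{J+4}}. \tag{17}$$

*Proof.* **Step 1: the data.** The objectives are convex and nonnegative. Since $\|c\|^2=J+3$, their gradients are Lipschitz with constant $\ell(J+4)+\ell\le L$. They all vanish at the point $\bar x$ given by $\bar z=-\nu/\ell$ and $\bar\xi^i=\bar zc$.

At $x^0$, let $z=0$, and let blocks $2,\dots,B$ equal $\rho\mathbf 1$ with clock $0$. Let block $1$ be in the state reached at the end of an opening phase, carried out with $(\lambda,t)=(a,0)$. By (13), $\nu/\ell\le\rho/(64J^2)$ and $9A\le\ell\rho$. Therefore

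$$\|x^0-\bar x\|^2\le B(J+3)(\rho+\nu/\ell)^2+(\nu/\ell)^2\le B(J+4)\rho^2=R^2,$$

$$\|F(x^0)-F(\bar x)\|_1\le8AB\rho+m\nu\rho\le9AB\rho\le\ell B\rho^2\le\Delta.$$

At a point with $z=0$, put $g^i:=\nabla f(\xi^i)$. The only partial derivatives that can be nonzero there are

$$\nabla_{\xi^i}F_i=g^i,\qquad\partial_zF_i=\nu-\mu(g^i)\quad(i\le B),\qquad\partial_zF_m=\nu. \tag{18}$$

**Step 2: the run.** We keep $z=0$ and divide the run into rounds $i=1,\dots,B$. Round $i$ is the driving phase of block $i$. During its first iterations we also close block $i-1$, and after that we open block $i+1$, whenever these blocks exist. Step 4 shows that there is enough time for both.

Thus at most one block besides the driver moves at each iteration. Let $w'\le1/10$ be its weight and $g'$ the gradient of $f$ at its proximal point. Put $w'=0$ if there is no such block. By Lemma 5.2(a) and (c),

$$|w'\mu(g')|\le\nu.$$

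All moves at iteration $k$ use $(\lambda_k,t_k)$. Let $g(w)$ be the gradient of $f$ at the proximal point of the driver for the weight $w$. Choose $w\in[0,9/10]$ such that

$$w\,\mu(g(w))+w'\mu(g')=\nu. \tag{19}$$

Such a weight exists by continuity. The left side is at most $\nu$ at $w=0$. By Lemma 5.2(b), it is at least $9\nu/4-\nu>\nu$ at $w=9/10$.

The first half-steps of the moving blocks define $y^k$, and the second half-steps define $x^{k+1}=y^k+t_kd^k$.

**Step 3: the run obeys Algorithm 1.** Let $u\in\Sigma_m$ give the weights $w$ and $w'$ to the objectives of the moving blocks, and the weight $1-w-w'$ to $F_m$. By (15), (18) and (19),

$$JF(y^k)^\top u=-\lambda_kd^k.$$

So $y^k$ minimizes $\langle u,F\rangle+\frac{\lambda_k}2\|\cdot-x^k\|^2$ on the whole space. A proximal step does not increase $f$, so $y^k\in\Omega_k$. These two facts imply (5).

Condition (6) holds with equality for $F_m$ and for the objectives whose blocks do not move. For a moving block, write $g=\nabla f(\eta)$ and $d=-\theta g$. The Lipschitz continuity of $\nabla f$ gives

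$$f(\eta+t_kd)-f(\eta)\le-t_k\theta(1-\ell\theta/2)\|g\|^2,\qquad\langle\nabla f(\xi),d\rangle\ge-\theta(1+\ell\theta)\|g\|^2.$$

Since $\ell\theta\le(1-\beta)/4$, we have $1-\ell\theta/2\ge\beta(1+\ell\theta)$. This proves (6).

**Step 4: duration.** A move of weight $w$ at iteration $k$ advances the clock by $wh_k$ and changes $\pi$ by $h_kw\mu(g)$. The first fact shows that the closing and opening moves of a round have total duration less than

$$10S_{J+1}+\frac{8A}\nu S_0=\frac{14\rho}\nu.$$

Once these moves are over, (19) gives $w\ge\nu/(8A)$. Hence every round is finite.

By (19), the value of $\pi$ for the driver increases by at most $2\nu h_k$ per iteration. By Lemma 5.2(d), it increases by at least $(J-4)\rho$ over the round. The round therefore has duration at least $(J-4)\rho/(2\nu)\ge14\rho/\nu$. So the closing and opening phases are completed within it.

Again by (19), the sum $\sum_i\pi(\xi^i)$ increases by exactly $\nu h_k$ at iteration $k$. It starts at no more than $3\rho/2$ and ends at no less than $B(J-5/2)\rho$. The whole run thus has duration at least

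$$B(J-4)\rho/\nu=T\ge T_N.$$

It contains at least $N$ iterations, and we keep the first $N$.

**Step 5: distance from criticality.** At any point of the run, define $V$ by

$$V_z:=1,\qquad V_{\xi^i}:=\frac{\mu(g^i)_+}{\|g^i\|^2}\,g^i\quad(1\le i\le B).$$

By (18), $JF(x)V\succeq\nu\mathbf 1$. In round $i$, every block other than $i-1$, $i$, $i+1$ is closed or still has clock $0$. By Lemma 5.2, its component of $V$ vanishes. The same lemma bounds the norms of the three remaining block components by $1$, $Q+1$ and $2$. As $Q\ge\sqrt3$,

$$\|V\|^2\le(Q+1)^2+6\le(Q+2)^2.$$

Now (4) gives $\omega\ge\nu/(Q+2)$. In particular, the algorithm does not stop, and the run is admissible. □

### 5.3. The sharp rates

**Theorem 5.4.** *There are $C_1,C_2>0$, depending only on the data, such that for every schedule and all $2\le m\le N$,*

$$C_1\frac{\sqrt{m\ln(1+N/m)}}N\ \le\ \mathcal C_{N,m}\ \le\ \mathcal R_{N,m}\ \le\ C_2\frac{\sqrt{m\ln(1+N/m)}}N.$$

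*Proof.* The upper bound follows from Theorem 4.1, the bounds $N/b\le T_N\le2N/a$, and the inequality $\ln(1+Ks)\le\max\{1,K\}\ln(1+s)$.

For the lower bound, put $X:=N/m\ge1$, $q:=2$ and $J:=32+\lfloor\frac12\log_2X\rfloor$. There is an absolute constant $K_0$ with $J^42^J\le K_0X$. Thus

$$T:=N\max\{2/a,\ 128K_0/\ell_0\}$$

satisfies $T\ge T_N$ and (12). Since $J\ge\frac12\ln(1+X)$ and $m-1\ge m/2$, the assertion follows from (17). □

For $m=N$, the order in Theorem 5.4 is $N^{-1/2}$. So the exponent in [5] cannot be improved uniformly in the number of objectives.

**Theorem 5.5.** *Let $m\ge2$ and $N/m\to\infty$. Uniformly over schedules, both $\mathcal C_{N,m}$ and $\mathcal R_{N,m}$ equal*

$$(1+o(1))\,\frac R{T_N}\sqrt{\frac{m-1}2\ln\frac Nm}.$$

*Proof.* By Proposition 3.3(a) and Theorem 4.2, it suffices to bound $\mathcal C_{N,m}$ from below. Put

$$X:=N/m,\qquad P:=\ln X,\qquad q:=e^{1/P},\qquad J:=\lfloor P(P-10\ln P)\rfloor,\qquad T:=T_N.$$

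For large $X$, we have $J\ge32$, $q\le2$, $q^J\le X/P^{10}$ and $J^4\le P^8$. The right side of (12) is then at most $128N/P^2$, while the left side is at least $\ell_0N/(bP)$. So (12) holds for large $X$. Finally, $J\sim P^2$ and $Q^2\sim2P$, and (17) gives the result. □

**Corollary 5.6.** *Fix $m\ge2$ and a constant schedule $(\lambda,t)$. As $\varepsilon\downarrow0$, the largest number of iterations of an admissible run along which $\omega>\varepsilon$ is*

$$(1+o(1))\,\frac{\lambda R}{(1+t)\,\varepsilon}\sqrt{\frac{m-1}2\ln\frac1\varepsilon}.$$

*Proof.* This number is the largest $N$ with $\mathcal C_{N,m}>\varepsilon$. Invert the formula of Theorem 5.5, with $T_N=(1+t)N/\lambda$. □

Thus a constant boost $t\in[0,1]$ improves the asymptotic worst case by exactly the factor $1+t$.

**Remark 5.7.** The examples have dimension $(m-1)(J+3)+1$, and some growth of the dimension is unavoidable. Applying (9) with a later iterate in place of $\bar x$ shows that $\{x^k\}$ is self-contracted. By [6], its length is at most its diameter times a constant depending only on $n$. Hence $\min_{k<N}r_k=O(1/N)$ in each fixed dimension.

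**Remark 5.8.** It is asserted in [5, Theorem 5.5] that $\|F(x^N)-F(\bar x)\|_1=O(1/N)$. Combined with Proposition 3.3(b) on the second half of a run, this would give $\min_kr_k=O(1/N)$, contrary to our lower bound. By Proposition 3.3(c), the asserted rate holds for the smallest component of $F(x^N)-F(\bar x)$. It does not hold for their sum.

Indeed, take $F(x)=(x_1^2/2,\,x_2^2/2)$, $x^0=(1,1)$, $\bar x=0$, $\lambda_k=1$, $\beta=1/4$ and $t_k=t_{\min}=3/8$. The points $y^k=(x_1^k/2,\,1)$ satisfy (5) and (6), and no iterate is critical. Yet $F_2(x^k)=1/2$ for all $k$.

## 6. Application to the multiproduct firm

In [5], the objectives are the profit shortfalls of the sub-units of a firm, and the proximal term is a cost of changing production. With concave profits that may depend on shared decisions, the multiplier $u^k$ can be read as the priority given to each sub-unit in period $k$. If these priorities never change, the classical scalar argument applies.

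**Proposition 6.1.** *Fix $u\in\Sigma_m$. Consider an admissible run with $N\ge2$ in which each $y^k$ minimizes $\langle u,F\rangle+\frac{\lambda_k}2\|\cdot-x^k\|^2$ on $\Omega_k$. Then $\min_{k<N}r_k\le2bR/N$.*

*Proof.* As $y^k$ is not critical, the optimality conditions of this scalar problem give (8) with $u^k=u$. So Proposition 3.3 holds with these weights. Put $M:=\lceil N/2\rceil$. Item (c) gives $\langle u,\Phi(x^M)\rangle\le bR^2/(2M)$. Item (b) gives

$$\frac{N-M}{b}\min_{k<N}r_k^2\le\langle u,\Phi(x^M)\rangle.$$

It remains to note that $M(N-M)\ge N^2/8$. □

The additional factor $\sqrt{m\ln(1+N/m)}$ in Theorem 5.4 is therefore due to changing priorities. It can occur even when no sub-unit ever loses profit and a single production plan is optimal for all of them. Theorem 4.1 shows that no sequence of priorities costs more than this factor, up to a constant.
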